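# A SHORT PROOF OF ADMISSIBLE RELAXATION FOR CONTROLLED MONOTONE EVOLUTION EQUATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the relaxation theorem of Gasiński and Papageorgiou for nonconvex optimal control problems on an evolution triple with compact embedding. The evolution operator is monotone and $p$-coercive, and the control sets are uniformly bounded and Lipschitz in the state. The cost and the control operator are locally Lipschitz, and the latter has a growth exponent $\gamma$ with $\gamma\le1$ or $\gamma<p-1$. Then the relaxed problem has the same value as the original one, and it has a solution which is the limit of an original minimizing sequence. The proof rests on one Picard iteration and one periodic switching, and uses no theory of evolution inclusions. An example shows that the restriction on $\gamma$ cannot be removed.

## 1. Introduction

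This paper deals with the optimal control problem

$$
\begin{cases}
J(x,u)=\displaystyle\int_0^b L(t,x(t),u(t))\,dt\to\inf=m,\\
x'(t)+A(t,x(t))=G(t,x(t))u(t)\quad\text{for a.a. }t\in T=[0,b],\\
x(0)=x_0,\quad u(t)\in U(t,x(t))\quad\text{for a.a. }t\in T,
\end{cases}\tag{1.1}
$$

posed on an evolution triple. Neither $U(t,x)$ nor $L(t,x,\cdot)$ is assumed convex, so the infimum may not be attained. One therefore replaces $U$ by its closed convex hull and the cost by its second conjugate in the control. Such a relaxation is called "admissible" when:

(a) original state-control pairs are relaxed pairs;

(b) the original states are uniformly dense in the relaxed states;

(c) the relaxed problem attains its infimum, and this infimum is $m$.

Gasiński–Papageorgiou [5, Theorem 3.5] established admissibility under Lipschitz and growth hypotheses which we recall in Section 2. The closest earlier work is that of Tolstonogov [11], who reached conclusions of the same kind for first order evolution equations with mixed nonconvex constraints. We have not compared his assumptions with ours in detail. For a finite dimensional counterpart, see Papageorgiou–Rădulescu–Repovš [9].

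The proof in [5] passes to an evolution inclusion and recovers the controls by the Yankov–von Neumann–Aumann theorem. It quotes four substantial results from Hu–Papageorgiou [6]:

- existence for nonconvex evolution inclusions, used twice;
- compactness of the convexified solution set;
- weak norm density of selections;
- lower semicontinuity of integral functionals in the state and the control jointly.

In [9], where the existence step is written out, it requires continuous selections of decomposable-valued maps and the Leray–Schauder alternative.

We use none of these results. Our argument compares controls along a single, frozen state, and has two main steps. First, a pair which satisfies the constraint, and satisfies the equation up to an error $\delta$, lies within $C\delta$ of an admissible pair (Proposition 3.1). This one estimate gives both existence of admissible pairs and convergence of the approximating states. Second, along a frozen state the relaxed cost is determined by countably many arithmetic means (Proposition 3.2). This gives its measurability, and tells us between which controls to switch. Freezing the state also reduces the lower semicontinuity we need to Fatou's lemma and Mazur's theorem.

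The devices themselves are classical. The iteration is that of Filippov [2] (see Frankowska [3] for infinite dimensions), applied here directly to state-control pairs. Switching rapidly and then correcting is the scheme of the Filippov–Ważewski theorem, and periodic switching is the chattering construction found in Gamkrelidze [4]. The pairing of a control with its running cost is also used in [5]. Our contribution is the reduction of the whole theorem to these elementary steps.

One hypothesis of [5] needs a correction. In the text available to us, the growth exponent of $G$ is $p/(p-1)$. With this exponent our theorem covers every $p>(3+\sqrt5)/2$. For the remaining $p\ge2$ the statement is false, because solutions can blow up (Remark 3.7). In that range we show that the conclusion holds exactly when (1.1) has a minimizing sequence with uniformly bounded states (Remark 3.8).

## 2. Mathematical background and hypotheses

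Let $X\subseteq H\subseteq X^*$ be an evolution triple. Thus $X$ is a separable reflexive Banach space, densely embedded in the separable Hilbert space $H=H^*$. We assume that the embedding is compact. The three norms are $\|\cdot\|$, $|\cdot|$ and $\|\cdot\|_*$, and $|x|\le\beta\|x\|$ on $X$. Controls take values in a separable reflexive Banach space $Y$. We fix $2\le p<\infty$, put $p'=p/(p-1)$, and set
$$W_p(0,b)=\{y\in L^p(T;X):y'\in L^{p'}(T;X^*)\}.$$
We write $\|\cdot\|_\infty$ for the essential supremum norm, $\rightharpoonup$ for weak convergence, and $h$ for the Hausdorff distance. Null subsets of $T$ are ignored throughout.

We use three textbook facts.

**(B1)** [10, Section III.1] The space $W_p(0,b)$ embeds continuously in $C(T;H)$ and compactly in $L^p(T;H)$. For $y\in W_p(0,b)$, the function $|y|^2$ is absolutely continuous and $(|y|^2)'=2\langle y',y\rangle$.

**(B2)** [6, Vol. I, Proposition 2.3, p. 155] Let $F(t)\subseteq Y$ be nonempty and closed. Suppose that $F$ is measurable, meaning that $t\mapsto d(v,F(t))$ is measurable for each $v\in Y$. Then there are measurable $\sigma_i:T\to Y$, $i\in\mathbb N$, such that $F(t)$ is the closure of $\{\sigma_i(t)\}_i$.

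**(B3)** [1, Chapter I, Propositions 3.2 and 4.1] If $\varphi:Y\to\mathbb R\cup\{+\infty\}$ is bounded below and not identically $+\infty$, then $\operatorname{epi}\varphi^{**}=\overline{\operatorname{conv}}\operatorname{epi}\varphi$.

For a Banach space $Z$ and $z\in L^1(T;Z)$, the "weak norm" of $z$ is
$$\|z\|_w=\sup_{t\in T}\Big\|\int_0^tz(s)\,ds\Big\|_Z\le\|z\|_{L^1}.$$
Part (a) of the next lemma is a form of Fejér's lemma.

**Lemma 2.1.** (a) *If $\psi:\mathbb R\to\mathbb R$ is bounded, measurable and periodic with mean zero, and $z\in L^1(T;Z)$, then $\|\psi(n\,\cdot)z\|_w\to0$.*

(b) *If $\{v_n\}$ is bounded in $L^p(T;Y)$ and $\|v_n\|_w\to0$, then $v_n\rightharpoonup0$ in $L^p(T;Y)$.*

*Proof.* (a) The primitive of $\psi$ is bounded, so the norm is $O(1/n)$ when $z$ is a step function. Step functions are dense in $L^1(T;Z)$, and $\|\psi(n\,\cdot)z\|_w\le\|\psi\|_\infty\|z\|_{L^1}$.

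(b) The convergence holds against $Y^*$-valued step functions, which are dense in $L^p(T;Y)^*=L^{p'}(T;Y^*)$. ∎

The hypotheses on the data are as follows.

**H(A):** $A:T\times X\to X^*$ satisfies:

(i) $A(\cdot,x)$ is measurable for each $x$;

(ii) $A(t,\cdot)$ is monotone and hemicontinuous;

(iii) $\|A(t,x)\|_*\le a_1(t)+c_1\|x\|^{p-1}$, where $a_1\in L^{p'}(T)$ and $c_1>0$;

(iv) $\langle A(t,x),x\rangle\ge c_0\|x\|^p$, where $c_0>0$.

**H(G):** $G:T\times H\to\mathcal L(Y;H)$ satisfies:

(i) $G(\cdot,x)u$ is measurable for each $x,u$;

(ii) for each $\eta>0$ there is $k_\eta\in L^1(T)$ with $\|G(t,x)-G(t,y)\|_{\mathcal L}\le k_\eta(t)|x-y|$ whenever $|x|,|y|\le\eta$;

(iii) $\|G(t,x)\|_{\mathcal L}\le a(t)+c|x|^\gamma$, where $a\in L^{p'}(T)$ and $c,\gamma>0$;

(iv) $\gamma\le1$ or $\gamma<p-1$.

**H(U):** the sets $U(t,x)\subseteq Y$, $(t,x)\in T\times H$, are nonempty and closed, and there are constants $\vartheta,M>0$ such that:

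(i) $U(\cdot,x)$ is measurable for each $x$;

(ii) $h(U(t,x),U(t,y))\le\vartheta|x-y|$;

(iii) $\|u\|_Y\le M$ for all $u\in U(t,x)$.

**H(L):** $L:T\times H\times Y\to\mathbb R$ is measurable in $t$, and for each $\eta>0$ there are $\alpha_\eta,\lambda_\eta\in L^1(T)$ such that
$$|L(t,x,u)|\le\alpha_\eta(t),\qquad|L(t,x,u)-L(t,y,v)|\le\lambda_\eta(t)\big(|x-y|+\|u-v\|_Y\big)$$
whenever $|x|,|y|,\|u\|_Y,\|v\|_Y\le\eta$.

**H₀:** $x_0\in H$.

**Remark 2.2.** Apart from H(G)(iv), which is discussed in Remark 3.7, these conditions follow from those of [5]. We do not need weak compactness of $U(t,x)$, nor the condition $2c\beta<c_0$ imposed there for $p=2$.

Assume H(A) and H₀. By the theorem of J.-L. Lions [10, Proposition III.4.1], for each $f\in L^{p'}(T;H)$ the problem
$$y'+A(t,y)=f,\qquad y(0)=x_0$$
has a unique solution $y=Rf\in W_p(0,b)$. The following properties of $R$ are well known (compare [7, 8]). We include the proof.

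**Lemma 2.3.** *If hypotheses H(A) and H₀ hold, then:*

(a) $|Rf(t)-R\tilde f(t)|\le\int_0^t|f-\tilde f|\,ds$ *for all $t\in T$;*

(b) *$f_n\rightharpoonup f$ in $L^{p'}(T;H)$ implies $Rf_n\to Rf$ in $C(T;H)$.*

*Proof.* (a) Let $e=Rf-R\tilde f$. Monotonicity and (B1) give
$$\tfrac12(|e|^2)'\le(f-\tilde f,e),\qquad e(0)=0.\tag{2.1}$$
Hence $\big(\sqrt{\varepsilon+|e|^2}\big)'\le|f-\tilde f|$. Integrate and let $\varepsilon\to0^+$.

(b) By (a), the functions $y_n=Rf_n$ are bounded in $C(T;H)$. By H(A)(iv),
$$c_0\int_0^b\|y_n\|^p\,dt\le\tfrac12|x_0|^2+\int_0^b(f_n,y_n)\,dt,$$
so they are bounded in $L^p(T;X)$. By H(A)(iii) and the equation, they are bounded in $W_p(0,b)$. Thus $e_n=y_n-Rf$ stays in a compact subset of $L^p(T;H)$.

Let $t_n$ be a maximum point of $|e_n|$. The map $(t,e)\mapsto\chi_{[0,t]}e$ is continuous on $T\times L^p(T;H)$, so $\chi_{[0,t_n]}e_n$ also stays in a compact set. A weakly null sequence converges to zero uniformly on compact sets, and so (2.1) yields
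$$\tfrac12\|e_n\|_\infty^2\le\int_0^b(f_n-f,\chi_{[0,t_n]}e_n)\,dt\to0.\qquad∎$$

For $x\in C(T;H)$, let $S(x)$ be the set of measurable $u$ with $u(t)\in U(t,x(t))$ a.e. Define $S_c(x)$ in the same way with $\overline{\operatorname{conv}}\,U(t,x(t))$. Let $P$ (respectively $P_c$) consist of the pairs $(x,u)$ such that $x\in W_p(0,b)$ solves the Cauchy problem in (1.1) and $u\in S(x)$ (respectively $u\in S_c(x)$).

## 3. Admissible relaxation

Hypotheses H(A), H(G), H(U), H(L) and H₀ are in force until the end of Remark 3.6.

We begin with the usual truncation (see, for example, [8]). For $(x,u)\in P_c$,
$$\tfrac12(|x|^2)'\le Ma|x|+Mc|x|^{\gamma+1}-c_0\beta^{-p}|x|^p\le(Ma+c_2)(1+|x|^2),$$
where the constant $c_2$ exists by H(G)(iv). Gronwall's inequality gives a bound $\|x\|_\infty\le\rho$ independent of $(x,u)$.

Let $\pi_\rho$ be the projection of $H$ onto the closed ball of radius $\rho$ about $0$. The operator $G(t,\pi_\rho x)$ satisfies H(G)(iii) with the same constants, so its states obey the same bound. Replacing $G$ by this operator therefore changes neither $P$ nor $P_c$. So we may assume that, for all $x,y\in H$,
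$$\|G(t,x)\|_{\mathcal L}\le g(t),\qquad\|G(t,x)-G(t,y)\|_{\mathcal L}\le k(t)|x-y|,\tag{3.1}$$
with $g\in L^{p'}(T)$ and $k\in L^1(T)$.

All controls lie in the set $B=\{v\in L^p(T;Y):\|v\|_\infty\le M\}$, which is weakly sequentially compact in $L^p(T;Y)$. For $x\in C(T;H)$ and $v\in B$, put
$$\Phi(x,v)=R\big(G(\cdot,x(\cdot))v(\cdot)\big).$$
Thus $(x,u)\in P$ if and only if $u\in S(x)$ and $x=\Phi(x,u)$, and likewise for $P_c$ and $S_c$. We record three facts.

First, Lemma 2.3(a) and (3.1) give
$$|\Phi(x,v)(t)-\Phi(y,w)(t)|\le\int_0^t\big(Mk|x-y|+g\|v-w\|_Y\big)\,ds.\tag{3.2}$$

Second,
$$v_n\in B,\ \ v_n\rightharpoonup v\ \text{ in }L^p(T;Y)\quad\Longrightarrow\quad\Phi(x,v_n)\to\Phi(x,v)\ \text{ in }C(T;H).\tag{3.3}$$
Indeed, $v\mapsto G(\cdot,x)v$ is bounded and linear from $L^p(T;Y)$ to $L^1(T;H)$, so $G(\cdot,x)v_n\rightharpoonup G(\cdot,x)v$ in $L^1(T;H)$. The sequence is bounded in $L^{p'}(T;H)$, so it converges weakly there too, and Lemma 2.3(b) applies.

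Third, a control can be moved from one state to another. For $x,y\in C(T;H)$ and $v\in S(x)$,
$$\text{there is }w\in S(y)\text{ with }\|w(t)-v(t)\|_Y\le2\vartheta|y(t)-x(t)|\ \text{ a.e.}\tag{3.4}$$
To see this, note that the distance from a fixed point of $Y$ to $U(t,\xi)$ is measurable in $t$ and continuous in $\xi\in H$. Hence $t\mapsto U(t,y(t))$ is measurable, and (B2) provides dense selections $\sigma_i$. In particular $S(y)\ne\emptyset$. Where $y(t)=x(t)$, put $w(t)=v(t)$. Elsewhere, let $w(t)$ be the first $\sigma_i(t)$ that satisfies the inequality; there is one by H(U)(ii).

Now we correct approximate solutions.

**Proposition 3.1.** *There is $C>0$ such that, for every $x\in C(T;H)$ and $v\in S(x)$, some $(y,w)\in P$ satisfies*
$$\|y-x\|_\infty+\|w-v\|_\infty\le C\|\Phi(x,v)-x\|_\infty.$$
*In particular, $P\neq\emptyset$.*

*Proof.* Start from $(y_0,w_0)=(x,v)$. Given $(y_n,w_n)$, put $y_{n+1}=\Phi(y_n,w_n)$ and $d_n(t)=|y_{n+1}(t)-y_n(t)|$. By (3.4), choose $w_{n+1}\in S(y_{n+1})$ with $\|w_{n+1}(t)-w_n(t)\|_Y\le2\vartheta d_n(t)$.

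With $\kappa=Mk+2\vartheta g\in L^1(T)$, estimate (3.2) gives $d_{n+1}(t)\le\int_0^t\kappa d_n\,ds$. By induction,
$$d_n(t)\le\frac{\|d_0\|_\infty}{n!}\Big(\int_0^t\kappa\,ds\Big)^n.$$
So $(y_n,w_n)$ converges uniformly to a pair $(y,w)$, which satisfies the stated estimate with $C=(1+2\vartheta)\exp\|\kappa\|_{L^1}$. By (3.2), $y=\Phi(y,w)$. Finally $w\in S(y)$, since $U$ has closed values and
$$d\big(w(t),U(t,y(t))\big)\le\|w-w_n\|_\infty+\vartheta\|y-y_n\|_\infty\to0.\qquad∎$$

We turn to the cost. Let $\hat L(t,x,u)=L(t,x,u)$ for $u\in U(t,x)$, and $\hat L(t,x,u)=+\infty$ otherwise. Let $\hat L^{**}$ be its second conjugate in $u$. The relaxed problem is
$$J_r(x,u)=\int_0^b\hat L^{**}(t,x(t),u(t))\,dt\to\inf=m_r,\qquad(x,u)\in P_c.\tag{3.5}$$
The next proposition does not involve the dynamics.

**Proposition 3.2.** *Fix $x\in C(T;H)$.*

(a) *The functional $J_r(x,\cdot):L^p(T;Y)\to\mathbb R\cup\{+\infty\}$ is well defined and weakly lower semicontinuous. It is finite exactly on $S_c(x)$.*

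(b) *For each $u\in S_c(x)$ there are $v_n\in S(x)$ such that*
$$\|v_n-u\|_w\to0\qquad\text{and}\qquad\|L(\cdot,x,v_n)-\hat L^{**}(\cdot,x,u)\|_w\to0.$$

*Proof.* Write $\varphi_t=\hat L^{**}(t,x(t),\cdot)$, and let $\alpha=\alpha_\eta$ with $\eta=\max\{\|x\|_\infty,M\}$. Take dense selections $\sigma_i$ of $U(\cdot,x(\cdot))$, and define measurable functions
$$z_i(t)=\big(\sigma_i(t),L(t,x(t),\sigma_i(t))\big)\in Z=Y\times\mathbb R.$$
With the sum norm on $Z$, we have $\|z_i(t)\|_Z\le M+\alpha(t)$. Enumerate as $(\mu_j,\ell_j)$, $j\in\mathbb N$, all the arithmetic means
$$\frac1N(z_{i_1}+\dots+z_{i_N}),\qquad N,i_1,\dots,i_N\in\mathbb N,\tag{3.6}$$
repeated indices being allowed. These are precisely the rational convex combinations of the $z_i$.

Since $L(t,x(t),\cdot)$ is continuous, the closure of $\{(\mu_j(t),r):j\in\mathbb N,\ r\ge\ell_j(t)\}$ is the closed convex hull of $\operatorname{epi}\hat L(t,x(t),\cdot)$. By (B3), it equals $\operatorname{epi}\varphi_t$. In other words, with $\inf\emptyset=+\infty$,
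$$\varphi_t(u)=\lim_{n\to\infty}\ \inf\{\ell_j(t):\|\mu_j(t)-u\|_Y<1/n\}\qquad\text{for all }u\in Y.\tag{3.7}$$

(a) By (3.7), the function $t\mapsto\varphi_t(u(t))$ is measurable for every measurable $u$. Also by (3.7), $|\varphi_t|\le\alpha(t)$ on the closure of $\{\mu_j(t)\}_j$, which is $\overline{\operatorname{conv}}\,U(t,x(t))$, and $\varphi_t=+\infty$ elsewhere. So $J_r(x,\cdot)$ is well defined and is finite exactly on $S_c(x)$. It is convex, and it is norm lower semicontinuous by Fatou's lemma. By Mazur's theorem it is weakly lower semicontinuous.

(b) Let $\zeta(t)=(u(t),\varphi_t(u(t)))$ and $\varepsilon>0$. By (3.7), for a.a. $t$ some $(\mu_j(t),\ell_j(t))$ lies within $\varepsilon$ of $\zeta(t)$. Let $T_j$ be the set of $t$ for which $j$ is the first such index. The $T_j$ form a measurable partition of $T$. The function $\zeta^\varepsilon$ equal to $(\mu_j,\ell_j)$ on $T_j$ satisfies $\|\zeta^\varepsilon-\zeta\|_w\le b\varepsilon$.

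On $T_j$, write $(\mu_j,\ell_j)$ in the form (3.6), and run through its $N$ terms cyclically:
$$v_n(t)=\sigma_{i_r}(t)\qquad\text{if }t\in T_j\text{ and }\lfloor nt\rfloor\equiv r\pmod N,\quad1\le r\le N.$$
Then $v_n\in S(x)$. Put $\zeta_n=(v_n,L(\cdot,x,v_n))$. We have
$$\chi_{T_j}(\zeta_n-\zeta^\varepsilon)=\sum_{r=1}^N\psi_r(n\,\cdot)\,\chi_{T_j}z_{i_r},\qquad\psi_r=\chi_{\{s\,:\,\lfloor s\rfloor\equiv r\ (\mathrm{mod}\ N)\}}-\frac1N.$$
Each $\psi_r$ is periodic with mean zero. So, by Lemma 2.1(a), the weak norm of the left side tends to zero for each $j$. This norm is at most $2\int_{T_j}(M+\alpha)\,dt$, which is summable in $j$. Hence $\|\zeta_n-\zeta^\varepsilon\|_w\to0$, and $\|\zeta_n-\zeta\|_w\le(b+1)\varepsilon$ for large $n$. Choosing one such control for each of $\varepsilon=1,\frac12,\frac13,\dots$ proves (b). ∎

For states bounded by $\rho$ and controls in $B$, hypothesis H(L) gives a constant $\Lambda$ such that
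$$\|L(\cdot,x,v)-L(\cdot,y,w)\|_{L^1}\le\Lambda\big(\|x-y\|_\infty+\|v-w\|_\infty\big).\tag{3.8}$$
The two halves of the theorem now follow quickly.

**Proposition 3.3.** *For every $(x,u)\in P_c$ there are $(x_n,u_n)\in P$ such that*
$$\|x_n-x\|_\infty\to0,\qquad\|u_n-u\|_w\to0,\qquad\|L(\cdot,x_n,u_n)-\hat L^{**}(\cdot,x,u)\|_w\to0.$$
*In particular, $u_n\rightharpoonup u$ in $L^p(T;Y)$ and $J(x_n,u_n)\to J_r(x,u)$.*

*Proof.* Take $v_n\in S(x)$ from Proposition 3.2(b). By Lemma 2.1(b) and (3.3), $\Phi(x,v_n)\to\Phi(x,u)=x$ uniformly. So Proposition 3.1 provides $(x_n,u_n)\in P$ with $\|x_n-x\|_\infty+\|u_n-v_n\|_\infty\to0$. The claims follow from the choice of $v_n$, estimate (3.8) and Lemma 2.1(b). ∎

**Proposition 3.4.** *Every sequence $\{(x_n,u_n)\}\subseteq P$ has a subsequence along which*
$$x_n\to x\ \text{ in }C(T;H),\qquad u_n\rightharpoonup u\ \text{ in }L^p(T;Y),\qquad J_r(x,u)\le\liminf J(x_n,u_n)$$
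*for some $(x,u)\in P_c$.*

*Proof.* By (3.1), we may pass to a subsequence such that $u_n\rightharpoonup u\in B$ and $G(\cdot,x_n)u_n\rightharpoonup f$ in $L^{p'}(T;H)$. By Lemma 2.3(b), $x_n\to x:=Rf$ uniformly. Then (3.2) and (3.3) give
$$x=\lim\Phi(x_n,u_n)=\lim\Phi(x,u_n)=\Phi(x,u).$$

By (3.4) there are $v_n\in S(x)$ with $\|v_n-u_n\|_\infty\to0$, so $v_n\rightharpoonup u$. Proposition 3.2(a), the inequality $\hat L^{**}\le\hat L$ and (3.8) yield
$$J_r(x,u)\le\liminf J_r(x,v_n)\le\liminf J(x,v_n)=\liminf J(x_n,u_n)<\infty.$$
Since $J_r(x,u)$ is finite, $u\in S_c(x)$. Therefore $(x,u)\in P_c$. ∎

**Theorem 3.5.** *If hypotheses H(A), H(G), H(U), H(L) and H₀ hold, then $m=m_r$ and $J_r(\bar x,\bar u)=m_r$ for some $(\bar x,\bar u)\in P_c$. Moreover, for each such pair there are $(x_n,u_n)\in P$ with*
$$x_n\to\bar x\ \text{ in }C(T;H),\qquad\|u_n-\bar u\|_w\to0,\qquad u_n\rightharpoonup\bar u\ \text{ in }L^1(T;Y),\qquad J(x_n,u_n)\to m_r.$$

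*Proof.* Since $P\ne\emptyset$, problem (1.1) has a minimizing sequence. Proposition 3.4 turns it into a pair $(\bar x,\bar u)\in P_c$ with $J_r(\bar x,\bar u)\le m$. By Proposition 3.3, $m\le J_r(x,u)$ for every $(x,u)\in P_c$. Hence
$$m_r\le J_r(\bar x,\bar u)\le m\le m_r.$$
Proposition 3.3 also supplies the required sequence. ∎

**Remark 3.6.** Requirement (a) of the Introduction is the inclusion $P\subseteq P_c$. Requirement (b) is contained in Proposition 3.3, and (c) in Theorem 3.5. So (3.5) is an admissible relaxation of (1.1).

**Remark 3.7.** Hypothesis H(G)(iv) is sharp. Suppose that $\gamma>1$ and $\gamma\ge p-1$. Take $X=H=Y=\mathbb R$ and
$$A(t,x)=3|x|^{p-2}x,\quad G(t,x)u=|x|^\gamma u,\quad U\equiv\{4\},\quad L\equiv0,\quad x_0=1,\quad b=\frac1{\gamma-1}.$$
All the other hypotheses hold, and so does $2c\beta<c_0$. A solution would satisfy $x\ge1$ and $x'\ge x^\gamma$. This gives $x(b)^{1-\gamma}\le1-(\gamma-1)b=0$, which is impossible. Thus $P_c=\emptyset$.

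The exponent $\gamma=p/(p-1)$ satisfies H(G)(iv) exactly when $p>(3+\sqrt5)/2$, so for the other values of $p$ it must be changed. The special condition imposed in [5] for $p=2$ suggests that an exponent such as $1$ or $2/p'$ was intended. Both satisfy H(G)(iv) for every $p\ge2$.

**Remark 3.8.** Now drop H(G)(iv), and let $G$ again denote the untruncated operator. *Then Proposition 3.3 and the equality $m=m_r$ remain true, with $\inf\emptyset=+\infty$. The full conclusion of Theorem 3.5 holds if and only if (1.1) has a minimizing sequence whose states are bounded in $C(T;H)$.*

Indeed, for each $r>0$ the operator $G(t,\pi_rx)$ satisfies all of H(G), with exponent $1$. It has the same original and relaxed pairs as $G$ among those with $\|x\|_\infty\le r$. Given $(x,u)\in P_c$, apply Proposition 3.3 to this operator with $r=\|x\|_\infty+1$. The approximating states eventually stay in the ball of radius $r$, so the approximating pairs eventually belong to $P$. This gives $m\le m_r$. The reverse inequality follows from $P\subseteq P_c$ and $\hat L^{**}\le\hat L$.

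If a minimizing sequence has states bounded by $r$, then Proposition 3.4 for $G(t,\pi_rx)$ produces an optimal relaxed pair. Conversely, the sequence in Theorem 3.5 is minimizing and has bounded states.
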